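# Tight Lower Bounds for Unsplittable Routing in Clos Networks with Small Flows or Mixed Link Speeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferreira, Atre, Sherry, Dinitz and Sobrinho showed that unsplittable flows in a Clos network with uniform capacities can be routed with congestion $9/5$, improving on the classical algorithm of Melen and Turner. They also proved a lower bound of $3/2$, using flows as large as a link. Does such an improvement remain possible when flows are smaller than links, or when links differ in speed?

First, consider unit capacities, $N\ge2$ middle switches, and demands at most $1/k$ for an integer $k\ge2$. We prove a lower bound of $1+\min\{(1-1/N)/k,\ 1/(k+1)\}$ on worst-case congestion, and show that it is NP-hard to beat this value even when congestion $1$ is attainable. For $k\ge N-1$ the bound equals the Melen–Turner guarantee. Hence, for every fixed $N\ge 2$, the best additive error achievable in polynomial time is exactly $1-1/N$ times the largest demand, unless $P=NP$.

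Second, let link speeds vary among top-of-rack switches by a factor of at most $\rho$. We show that the worst-case congestion over all network sizes is $2-\rho^{-(1+o(1))\rho}$. Speeds in the proportion $40:50:100$ already force congestion $11/6>9/5$.

## 1 Introduction

A data-center typically connects its racks through a *Clos network* [Clo53]. Every top-of-rack (ToR) switch serves $N$ servers and is linked to each of $N$ middle switches. As long as no server exceeds the capacity of its own link, spreading every flow evenly over the middle switches overloads no link. When each flow must follow a single path, overload can be unavoidable. It is measured by *congestion*, the largest ratio of load to capacity on any link.

The classical algorithm for this problem is due to Melen and Turner [MT89]. With unit capacities and largest demand $d$, it guarantees congestion at most $1+(1-1/N)\,d$, which approaches $2$ when $d=1$. Ferreira et al. [FAS+25] lowered this to $9/5$ with a two-phase algorithm. They also showed that $3/2$ is a lower bound on both congestion and polynomial-time approximation, and they conjectured that it is tight.

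Thus, when $d=1$, the price of not splitting flows is between $1/2$ and $4/5$ of the largest demand, whereas Melen and Turner pay almost all of it. Many workloads, however, have no flow that fills a link, and many networks combine ToR switches of several generations. This raises two questions about how far the improvement can be carried.

- **(Q1)** When flows are smaller than links, can congestion be kept within $d/2$, or at least within $4d/5$, of the link capacity or of the optimum?
- **(Q2)** When ToR switches differ in link speed, can congestion be kept at $9/5$, or at any constant below $2$?

We answer both in the negative. In each case we construct flows on which the Melen–Turner guarantee is met with equality by the *best* routing.

## 2 Summary of Results

We write $OPT$ for the minimum congestion of a set of flows. All results are for the offline setting.

**Main Result – Small Flows: Lower Bounds on Congestion and Approximation.**

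**Theorem 2.1.** *Fix integers $N\ge2$ and $k\ge2$, and let*
$$\gamma:=\min\Big\{\frac{1-1/N}{k},\ \frac1{k+1}\Big\}.$$
*Consider Clos networks with unit capacities and $N$ middle switches, and flows with demand $1/k$ or $\gamma$.*

1. *There is a set of flows on $O(k^2N)$ ToR switches with $OPT=1+\gamma$.*
2. *When the number of ToR switches is part of the input, it is NP-hard to distinguish $OPT=1$ from $OPT=1+\gamma$.*

Setting $k=1$ in the formula gives the $3/2$ of [FAS+25]. As $k$ grows, the excess $\gamma$ rises from half of the largest demand to a $1-1/N$ fraction of it, where it meets the upper bound.

**Corollary 2.2.** *Fix $N\ge2$ and assume unit capacities.*

1. *For every integer $k\ge\max\{2,N-1\}$, the largest value of $OPT$, over all numbers of ToR switches and all sets of flows with demands at most $1/k$, is exactly $1+(1-1/N)/k$.*
2. *Let $d$ denote the largest demand. The Melen–Turner algorithm guarantees congestion $OPT+(1-1/N)d$. Unless $P=NP$, no polynomial-time algorithm guarantees $OPT+cd$ for a constant $c<1-1/N$.*

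The reduction of [FAS+25] excludes $c<1/2$. Corollary 2.2 excludes $c=1/2$ for all $N\ge3$, and $c=4/5$ for all $N\ge6$.

That reduction relies on two half-size flows being forced onto the same middle switch, which ties the gap to half of the largest demand. We give up on forcing equalities. Our *duplicator* gadget trades $r$ flows for $r+1$ slightly smaller ones, and ensures only that the new flows stay within the *set* of middle switches used by the old ones. For $r<N$, a chain of duplicators yields arbitrarily many flows that all avoid some common middle switch. This weak form of copying suffices for a reduction from rainbow coloring of hypergraphs [GL18].

**Mixed Speeds: Lower Bounds on Congestion.** Suppose that each ToR switch has its own link capacity. The *speed ratio* is the largest capacity divided by the smallest.

**Theorem 2.3.** *For all integers $\rho\ge2$ and $N\ge\rho!$, there is an instance with $N$ middle switches, speed ratio $\rho$, and $OPT\ge2-1/\rho!$. For every $N\ge6$, there is an instance with capacities $2/5$, $1/2$ and $1$, and $OPT\ge11/6$.*

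For example, speed ratio $4$ can force congestion $47/24$.

**Upper Bounds.** We adapt the algorithm of [FAS+25] to show how little room these lower bounds leave.

**Theorem 2.4.** *In networks of any size, a routing can be found in polynomial time with congestion at most*

1. *$2-\rho^{1-\rho}$, if the speed ratio is at most an integer $\rho\ge4$;*
2. *$1+1/k-1/(k+1)^4$, if capacities are unit and demands are at most $1/k$ for an integer $k\ge2$.*

By Theorem 2.3, part 1 of Theorem 2.4, and Stirling's formula, the worst-case congestion at speed ratio $\rho$ is $2-\rho^{-(1+o(1))\rho}$. Part 2 shows that the first statement of Corollary 2.2 needs some bound on $N$ in terms of $k$.

We do not narrow the gap between $3/2$ and $9/5$ for uniform capacities and unrestricted demands.

### 2.1 Roadmap

In §3 we fix the model and recall the Melen–Turner guarantee. We prove Theorem 2.1 in §4, Theorem 2.3 in §5, and Theorem 2.4 in §6. Related work and open questions follow in §7 and §8.

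## 3 Problem Setting

### 3.1 Clos Networks

A Clos network has $R$ input ToR switches, $R$ output ToR switches, and middle switches $M_1,\dots,M_N$. Each ToR switch $v$ has one link to every middle switch and one link to each of its own $N$ servers. All these links have capacity $\kappa_v$. The model of [FAS+25] is the case of *unit capacities*, $\kappa_v=1$.

A flow $f$ has a demand $\mathrm{dem}(f)>0$ and goes from a server of an input switch to a server of an output switch. Its *size* at either of its two ToR switches $v$ is $\mathrm{dem}(f)/\kappa_v$. We always require the *server constraint*: the sizes of the flows at each server sum to at most $1$.

In our constructions we first name the ToR switches of each flow and then assign servers. Idle switches are added as needed to make the two sides equally large.

### 3.2 Minimum Congestion Routing

A *routing* assigns each flow to a middle switch. A flow assigned to $M_j$ is said to have *color* $j\in[N]$. From here on, a link means a link between a ToR switch and a middle switch. The congestion of a link at $v$ is the total size at $v$ of the flows that use it. The congestion of a routing is the maximum over all links, and $OPT$ is the minimum over all routings.

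Let $a_1\ge a_2\ge\cdots$ be the sizes at $v$ of the flows of a set $\mathcal F$ that are incident to $v$, padded with zeros. Define
$$B_v(\mathcal F):=\sum_{j\ge0}a_{jN+1}.$$
The next lemma is the argument of [MT89], in the form that we need.

**Lemma 3.1.** *A routing of $\mathcal F$ can be found in polynomial time in which every link at every ToR switch $v$ has congestion between $\sum_{j\ge1}a_{jN}$ and $B_v(\mathcal F)$. Moreover,*
$$B_v(\mathcal F)\le\frac1N\sum_i a_i+\Big(1-\frac1N\Big)a_1.\tag{1}$$

*Proof.* At each ToR switch, cut the sorted list of flows into consecutive groups of $N$, the last possibly incomplete. View groups as vertices and flows as edges. This bipartite multigraph has maximum degree at most $N$. By Kőnig's theorem it has a proper edge coloring with $N$ colors, computable in polynomial time.

Each link at $v$ receives at most one flow from each group of $v$, and exactly one from each complete group. This gives the first claim. For (1), sum the inequalities $Na_{jN+1}\le a_{(j-1)N+2}+\dots+a_{jN+1}$ over $j\ge1$. ∎

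We call this procedure the *Melen–Turner algorithm*. The term $\frac1N\sum_i a_i$ is the average congestion of the links at $v$ in any routing, so it is at most $OPT$. It is also at most $1$, by the server constraint. Hence, if all sizes are at most $d$, the algorithm has congestion at most
$$\min\{OPT,1\}+(1-1/N)\,d.\tag{2}$$

## 4 Small Flows: Lower Bounds on Congestion and Approximation

In this section capacities are unit and $N,k\ge2$. Let $r:=\min\{k,N-1\}$, so that
$$\gamma=\frac{r}{(r+1)k}.$$
A flow is *large* if its demand is $1/k$ and *small* if its demand is $\gamma$. Thus $k$ large flows fill a link, and $r+1$ small flows have the same total demand as $r$ large ones. A routing is *good* if its congestion is less than $1+\gamma$. In a good routing, a link that carries $k$ large flows carries nothing else.

**The gadgets.** A gadget consists of an input switch $I$ and an output switch $O$ that belong to no other gadget. They are joined by a number of large *internal* flows. The gadget *reads* the other flows leaving $I$, and *writes* the other flows entering $O$. There are four types.

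| Gadget | Internal flows | Reads | Writes |
|---|---|---|---|
| Duplicator | $kN-r$ | $r$ large | $r+1$ small |
| Converter | $kN-1$ | $1$ small | $1$ large |
| Exchanger | $kN-2$ | $2$ large | $2$ large |
| Checker | $0$ | $kN$ large | none |

A flow written by gadget $G$ and read by gadget $G'$ goes from the input switch of $G'$ to the output switch of $G$. A non-internal flow that no gadget writes enters a private output switch, used by no other flow. Likewise, one that no gadget reads leaves a private input switch.

**Lemma 4.1.** *Any set of flows assembled from these gadgets can be assigned to servers so as to satisfy the server constraint, and has $OPT\le1+\gamma$.*

*Proof.* Every switch other than the output switch of a duplicator has at most $kN$ flows. We put at most $k$ on each server, and we have $B_v\le1$.

At the output switch of a duplicator, one server takes the $r+1$ small flows and $k-r$ large flows, for a total of $1$. Each other server takes $k$ large flows. This switch has $kN+1$ flows, the smallest of demand $\gamma$, so $B_v\le1+\gamma$. Now apply Lemma 3.1. ∎

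The next two lemmas describe what the gadgets force and what they allow.

**Lemma 4.2.** *In a good routing:*

1. *every flow written by a gadget has the color of some flow read by that gadget;*
2. *every color appears among the flows read by a checker.*

*Proof.* The input switch $I$ of any gadget has $kN$ flows, at most one of which is small. Any $k+1$ of them have total demand at least $1+\gamma$. Hence each link at $I$ carries at most $k$ flows, and therefore exactly $k$. For a checker, this gives the second claim.

For the first claim, suppose that no flow read by the gadget has color $j$. Then $k$ internal flows have color $j$. They fill the link $M_jO$, so no written flow has color $j$. ∎

**Lemma 4.3.** *Suppose that the flows read and written by a gadget are colored as follows:*

- *for a duplicator, they all have the same color;*
- *for a converter or an exchanger, the read flows and the written flows have the same multiset of colors;*
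- *for a checker, every color occurs $k$ times.*

*Then the internal flows can be colored so that all links at $I$ and $O$ have congestion at most $1$.*

*Proof.* Let $p_j$ be the number of read flows of color $j$. In every case $p_j\le k$, because $r\le k$ and $2\le k$. Give color $j$ to $k-p_j$ internal flows. This colors all internal flows, and each link at $I$ carries $k$ flows.

For a converter or an exchanger, each link at $O$ also carries $k$ flows. For a duplicator, one link at $O$ carries $k-r$ large and $r+1$ small flows, and every other link carries $k$ large flows. For a checker, $O$ is idle. ∎

### 4.1 Limits to Congestion

**Designing the chain.** A *chain of length $D\ge1$* consists of $D$ duplicators and $D(r+1)$ converters, connected as follows.

- The first duplicator reads $r$ large flows that no gadget writes. We call them the *seeds*.
- Each small flow written by a duplicator is read by its own converter. Each duplicator thus gives rise to $r+1$ large flows.
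- One of these $r+1$ flows is a *tap* of the chain. The other $r$ are read by the next duplicator, or are left unread after the last duplicator.

The $D$ taps are to be read by gadgets outside the chain.

**Lemma 4.4.**

1. *In every good routing, some color appears on none of the taps of a chain.*
2. *For every color $j$, if all non-internal flows of a chain have color $j$, then the internal flows can be colored so that all links of the chain's gadgets have congestion at most $1$.*

*Proof.* By Lemma 4.2 and induction along the chain, every tap has the color of a seed. There are only $r\le N-1$ seeds, which proves the first claim. The second follows from Lemma 4.3. ∎

**Proof of Theorem 2.1, part 1.** Take a chain of length $kN$ and a checker that reads its taps. In a good routing, the taps would miss a color by Lemma 4.4, and would show every color by Lemma 4.2. So there is no good routing, and Lemma 4.1 gives $OPT=1+\gamma$.

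There are $kN(r+2)+1$ gadgets and $r$ private switches on each side, so $R=O(k^2N)$. ∎

### 4.2 Limits to Approximation

A hypergraph $H=(V,E)$ is *rainbow $q$-colorable* if some map $V\to[q]$ takes all $q$ values on every hyperedge. It is *$c$-colorable* if some map $V\to[c]$ is constant on no hyperedge. We use the following theorem of Guruswami and Lee.

**Theorem 4.5 ([GL18]).** *For all fixed integers $q,c\ge2$, it is NP-hard to distinguish $2q$-uniform hypergraphs that are rainbow $q$-colorable from those that are not $c$-colorable.*

**Proof of Theorem 2.1, part 2.** We apply Theorem 4.5 with $q=c=N$. Let $H=(V,E)$ be a $2N$-uniform hypergraph. We may assume that it has at least one hyperedge and no isolated vertex.

**Description of the reduction.** A *selector* on large flows $g_1,\dots,g_{2N}$ is a sequence of $2N-1$ exchangers. Put $h_1:=g_1$. The $i$-th exchanger reads $h_i$ and $g_{i+1}$. It writes a flow $h_{i+1}$ and a second flow that is left unread. We call $h_{2N}$ the *result* of the selector.

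The set of flows $\mathcal F(H)$ has the following parts.

- For each vertex $x$, there is a chain of length $kN\deg(x)$.
- For each hyperedge $e$, there are $kN$ selectors. Each is applied to one tap from the chain of every vertex of $e$. Every tap is used exactly once.
- For each hyperedge $e$, there is a checker that reads the results of the $kN$ selectors of $e$.

For fixed $N$ and $k$, the instance has size linear in $|E|$. By Lemma 4.1, it satisfies the server constraint and has $OPT\le1+\gamma$.

**Correctness of the reduction.** *Suppose that $H$ has a rainbow $N$-coloring $\chi$.* Give color $\chi(x)$ to all non-internal flows in the chain of $x$. For each hyperedge $e$, give its selectors *target* colors, with each color the target of exactly $k$ selectors.

Process the exchangers of each selector in order. Give the two written flows the colors of the two read flows, arranged so that $h_{i+1}$ gets the target color whenever $h_i$ or $g_{i+1}$ has it. Since $\chi$ takes every value on $e$, some $g_i$ has the target color, and therefore so does the result. The checker of $e$ thus reads each color $k$ times.

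By Lemmas 4.3 and 4.4, this coloring extends to the internal flows with congestion at most $1$ at every gadget. Each private switch carries a single flow, so $OPT\le1$. The input switch of a checker has total demand $N$, so $OPT=1$.

*Suppose that $\mathcal F(H)$ has a good routing.* By Lemma 4.4, we can choose for each vertex $x$ a color $\psi(x)$ that appears on no tap of its chain. We claim that $\psi$ is constant on no hyperedge.

Fix a hyperedge $e$ and a color $j$. By part 2 of Lemma 4.2, some selector of $e$ has a result of color $j$. Applying part 1 to its exchangers, from last to first, shows that one of its taps has color $j$. This tap belongs to the chain of some $x\in e$, and then $\psi(x)\ne j$. Since $j$ was arbitrary, the claim follows.

Therefore, if $H$ is not $N$-colorable, there is no good routing, and $OPT=1+\gamma$. ∎

**Proof of Corollary 2.2.** The upper bounds are (2). For $k\ge\max\{2,N-1\}$ we have $\gamma=(1-1/N)/k$, so part 1 of Theorem 2.1 gives the first statement.

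Fix such a $k$. On the instances of part 2 with $OPT=1$, an algorithm with guarantee $OPT+cd$ and $c<1-1/N$ returns congestion at most $1+c/k<1+\gamma$. It would therefore distinguish them from the instances with $OPT=1+\gamma$. ∎

## 5 Mixed Speeds: Lower Bounds on Congestion

A slow switch that sends $N$ flows at its full link rate must use every middle switch once, or suffer congestion $2$. Several slow switches can therefore force the same load onto every link of a fast switch, leaving no room for one more full-rate flow.

The difficulty is the server constraint. The forced flows must nearly fill all $N$ links of the fast switch, and yet fit on only $N-1$ of its servers. Using $\rho-1$ slow switches of capacity $1/\rho$ gives congestion only $2-1/\rho$. Slightly unequal capacities do much better.

**Proof of Theorem 2.3.**

**Designing the set of flows.** Let $m:=\rho-1$, and define
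$$s_j:=\frac1{\rho!}\sum_{i=j}^{m}i!\quad\text{for } j\in[m],\qquad s_{m+1}:=0.$$
Then $s_j-s_{j+1}=j!/\rho!$ and $s_m=1/\rho$. Since $i\cdot i!=(i+1)!-i!$, we also have
$$\sum_{j=1}^m s_j=\frac1{\rho!}\sum_{i=1}^m i\cdot i!=1-\frac1{\rho!}.\tag{3}$$

All flows enter one output switch $O$ of capacity $1$.

- For $j\in[m]$, input switch $I_j$ has capacity $s_j$. Each of its $N$ servers sends one flow of demand $s_j$. These are the flows of *type $j$*.
- One more input switch has capacity $1$ and sends a single flow of demand $1$.

The speed ratio is $\rho$, and the server constraint holds at the input switches.

**Assigning the flows to the servers of $O$.** For $j\in[m]$, *pattern $j$* consists of $j+1$ flows of type $j$ and one flow of each type $i$ with $j+2\le i\le m$. Let $w_j$ be its total demand. Then $w_m=\rho s_m=1$, and for $j<m$,
$$w_j-w_{j+1}=(j+1)(s_j-s_{j+1})-(s_{j+1}-s_{j+2})=\frac{(j+1)\,j!-(j+1)!}{\rho!}=0.$$
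So every pattern fits on one server. We use pattern $j$ on
$$n_j:=\frac{\rho!}{j!}-\frac{\rho!}{(j+1)!}$$
servers. These numbers are positive integers, and they sum to $\rho!-1$. The number of flows of type $i$ placed in this way is
$$(i+1)\,n_i+\sum_{j=1}^{i-2}n_j=\frac{\rho!}{(i-1)!}+\Big(\rho!-\frac{\rho!}{(i-1)!}\Big)=\rho!.$$

One further server takes the flow of demand $1$. Each of the remaining $N-\rho!$ servers takes one flow of every type, which is allowed by (3). All flows are now placed.

**Bounding the congestion.** If two flows of type $j$ have the same color, then a link at $I_j$ has congestion at least $2$. Otherwise, every link at $O$ carries one flow of each type. By (3), the link that also carries the flow of demand $1$ has congestion $2-1/\rho!$. This proves the first statement.

**Three speeds.** Take $\rho=3$ and $N\ge6$, so that $s_1=1/2$ and $s_2=1/3$. Replace $I_2$ by a scaled copy of the cross gadget of [FAS+25]. This has $N$ input switches and $N-1$ new output switches, all of capacity $2/5$, and a flow of demand $2/5$ from each of these input switches to each of these output switches. Each such flow has a server to itself at both ends. The remaining server of each of the $N$ input switches sends one flow of type 2 to $O$.

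Suppose that some routing has congestion less than $11/6$. At the new input switches, a flow of type 2 has size $5/6$. So no flow of demand $2/5$ shares a link with another flow.

Each color is then used exactly once at each new output switch. It is therefore used by flows of demand $2/5$ at $N-1$ distinct new input switches, and is available to at most one flow of type 2. The flows of type 1 have distinct colors as before. Thus every link at $O$ carries one flow of each type, and one of these links has congestion $1+1/2+1/3=11/6$, a contradiction. ∎

For $N=\rho!$, the lower bound is $2-1/N$, which equals the guarantee (2) for $d=1$.

## 6 Upper Bounds

### 6.1 Describing the Algorithm

We use the two-phase algorithm of [FAS+25], with a single threshold $P$ and with sizes in place of demands.

- **Phase 1.** Start with $\mathcal F_1=\emptyset$, and scan the flows in non-increasing order of demand. A ToR switch $v$ of a flow $f$ *rejects* $f$ if $B_v(\mathcal F_1\cup\{f\})>P$. Add $f$ to $\mathcal F_1$ if neither of its switches rejects it. After the scan, route $\mathcal F_1$ by Lemma 3.1.
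- **Phase 2.** Route the rejected flows one at a time. For each, choose a middle switch that minimizes the larger of the current congestions of its two links.

### 6.2 Analyzing the Algorithm

The first lemma adapts the counting argument of [FAS+25].

**Lemma 6.1.** *Suppose that all sizes are at most $d$. Let $0<\Delta<d$, let $0<\varepsilon\le\Delta^2/(1+2\Delta)$, and let $P=1+d-\varepsilon$. If every rejected flow has size at most $d-\Delta$ at both of its switches, then the algorithm returns congestion at most $P$.*

*Proof.* Phase 1 maintains $B_v(\mathcal F_1)\le P$ at every switch, so it ends with congestion at most $P$.

Consider a flow $f$ rejected by $v$, and let $w$ be its other switch. Let $a_1\ge\dots\ge a_n$ be the sizes at $v$ of the flows at $v$ accepted before $f$, and let $a_{n+1}$ be the size of $f$. Flows accepted later are no larger than $f$. By Lemma 3.1, after Phase 1 every link at $v$ has congestion at least
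$$\sum_{1\le j\le n/N}a_{jN}\ \ge\sum_{1\le j\le n/N}a_{jN+1}\ >\ P-a_1\ \ge\ 1-\varepsilon,$$
where the strict inequality holds because $v$ rejected $f$.

Just before $f$ is routed, call a link *blocked* if its congestion exceeds $P-(d-\Delta)=1+\Delta-\varepsilon$. Let $\beta_v$ and $\beta_w$ be the fractions of blocked links at $v$ and $w$. The average congestion at each switch is at most $1$, so
$$\beta_v<\frac{\varepsilon}{\Delta}\qquad\text{and}\qquad\beta_w\le\frac1{1+\Delta-\varepsilon}.$$
The assumption on $\varepsilon$ is equivalent to $\varepsilon/\Delta\le(\Delta-\varepsilon)/(1+\Delta)$. Hence $\beta_v<(\Delta-\varepsilon)/(1+\Delta-\varepsilon)$, and $\beta_v+\beta_w<1$.

So some middle switch has neither link blocked. The same is then true of the middle switch chosen for $f$, and the congestion stays at most $P$. ∎

The second lemma shows that the factorial in Theorem 2.3 is close to best possible.

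**Lemma 6.2.** *Let $\rho\ge3$ be an integer. If every flow of $\mathcal F$ at $v$ has size greater than $1/(\rho+1)$ there, then $B_v(\mathcal F)\le2-\rho^{1-\rho}$.*

*Proof.* If $a_1\le\rho/(\rho+1)$, then (1) gives $B_v\le2-1/(\rho+1)\le2-\rho^{1-\rho}$. So assume $a_1>\rho/(\rho+1)$. The largest flow is then alone on its server.

Let $b_1,\dots,b_m$ be the nonzero values among $a_{N+1},a_{2N+1},\dots$, so that $B_v=a_1+\sum_j b_j$. We may assume $m\ge1$. Each server has at most $\rho$ flows, so $m\le\rho-1$.

Let $\mathcal C$ be the set of vectors $c\in\mathbb Z_{\ge0}^m$ with $c\cdot b\le1$. Every $c\in\mathcal C$ has $\|c\|_1\le\rho$. Consider the linear program
$$z:=\min\Big\{\sum_{c\in\mathcal C}x_c\ :\ \sum_{c\in\mathcal C}x_c\,c=\mathbf 1,\ x\ge0\Big\}.$$

We first show that $z<1$. Call the $N$ flows of ranks $(j-1)N+2,\dots,jN+1$ *class $j$*, for $j\in[m]$. Each has size at least $b_j$. Counting the flows of each class on a server therefore gives a vector in $\mathcal C$. Over the $N-1$ servers that do not hold the largest flow, these vectors sum to $N\mathbf 1$. Giving each weight $1/N$ shows that $z\le(N-1)/N$.

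The set $\mathcal C$ contains the unit vectors, so the program has an optimal basic solution with a nonsingular $m\times m$ basis matrix $A$. By Cramer's rule, $z$ is an integer multiple of $1/|\det A|$. By Hadamard's inequality, $|\det A|\le\rho^m\le\rho^{\rho-1}$. Since $z<1$, it follows that $z\le1-\rho^{1-\rho}$.

Finally, an optimal $x$ gives $\sum_j b_j=\sum_c x_c\,(c\cdot b)\le z$. Hence $B_v\le1+z\le2-\rho^{1-\rho}$. ∎

**Proof of Theorem 2.4.** *Part 1.* Take $d=1$, $\Delta=1/(\rho+1)$, $\varepsilon=\rho^{1-\rho}$ and $P=2-\varepsilon$. For $\rho\ge4$,
$$\frac{\Delta^2}{1+2\Delta}=\frac1{(\rho+1)(\rho+3)}\ge\rho^{-3}\ge\varepsilon.$$
Flows are scanned in non-increasing order, so by Lemma 6.2 no switch rejects a flow whose size there exceeds $1/(\rho+1)$. The speed ratio is at most $\rho$, so a rejected flow has size at most $\rho/(\rho+1)=d-\Delta$ at both of its switches. Lemma 6.1 applies.

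*Part 2.* Take $d=1/k$, $\Delta=1/k-1/(k+2)$, $\varepsilon=(k+1)^{-4}$ and $P=1+d-\varepsilon$. With $K:=k(k+2)$, which satisfies $8\le K<(k+1)^2$, we have
$$\frac{\Delta^2}{1+2\Delta}=\frac4{K(K+4)}\ge\frac1{K^2}\ge\varepsilon.$$
By the server constraint, a switch has at most $(k+1)N$ flows of demand above $1/(k+2)$, and at most $kN$ of demand above $1/(k+1)$. While flows of demand above $1/(k+2)$ are scanned, we therefore have
$$B_v\le k\cdot\frac1k+\frac1{k+1}=1+\frac1k-\frac1{k(k+1)}\le P.$$
So every rejected flow has demand at most $1/(k+2)=d-\Delta$, and Lemma 6.1 applies. ∎

## 7 Related Work

**Minimum congestion routing.** The closest work is [FAS+25], from which we take the model, the cross gadget, and the algorithm of §6 with its counting argument. The idea of nearly saturating a switch in order to constrain its remaining flows also appears there. That paper gives an instance on which the Melen–Turner algorithm does badly although $OPT=1$. Our lower bounds instead apply to all routings, or to all polynomial-time algorithms. Chen [Che26] gives a constant-factor approximation for unsplittable coflows on parallel cores of different speeds. In our terms, that model varies the middle switches, whereas ours varies the ToR switches.

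**Multirate rearrangeability.** A related problem fixes the congestion at $1$ and minimizes the number of middle switches. With $N$ servers per ToR switch, Gajjala and Khan [GK26] show that $(1.62+o(1))N$ middle switches suffice and that $4N/3$ can be necessary. The latter improves the $5N/4$ of Ngo and Vu [NV03]. These bounds do not determine the congestion attainable with exactly $N$ middle switches.

**Scheduling and hypergraph coloring.** With one ToR switch on each side, our problem is makespan minimization on identical machines. There, additive error $\epsilon d$ is achievable in polynomial time for every fixed $\epsilon>0$ [BRVW21]. The threshold in Corollary 2.2 is thus caused by the interaction between switches. Hardness of hypergraph coloring has been used before for load balancing, notably by Sandeep [San21] for vector scheduling, where a job may load many resources. A flow loads only two links, which is why our reduction needs the duplicator.

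## 8 Discussion and Open Questions

The improvement of [FAS+25] over Melen and Turner depends on both features of its setting. With demands at most $1/k$ and $k\ge\max\{2,N-1\}$, the older guarantee is exactly optimal. With mixed speeds, $9/5$ is unattainable at speed ratio $5/2$, and the distance to $2$ vanishes faster than exponentially in the ratio.

Two questions remain. The first concerns unit capacities with $N>k+1$. There, the worst-case congestion for demands at most $1/k$ lies between $1+1/(k+1)$ and $1+1/k-1/(k+1)^4$. We conjecture that the lower bound is the truth. The case $k=1$ is the $3/2$ conjecture of [FAS+25]. Our duplicator cannot refute it, since it needs at least two small flows to share a server, and hence $\gamma\le1/2$.

The second concerns mixed speeds, where our lower bound is on congestion only. The Melen–Turner algorithm is a $(2-1/N)$-approximation in that model, by (2) and because $OPT$ is at least the largest size. We do not know whether a constant below $2$ can be achieved for all network sizes and speed ratios.
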